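# Minimax Estimation and Support Recovery in the Preferential Latent Space Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preferential latent space model describes a text network with $n$ nodes and $K$ topics through baseline effects, shared latent positions and a sparse matrix of node-topic preferences. Its existing error bound needs a warm start and fairly dense layers, and does not improve with $K$ when a fixed fraction of the preferences is nonzero. We determine the minimax rate for each of the three parameters. We assume that the edge probabilities and the nonzero preferences are each of one known order, that each topic spans the latent space and has its uninterested nodes as its largest cluster, and that the topics overlap well. If the information per preference exceeds a constant times the logarithm of the data size, our estimator recovers the support of the preferences exactly. It also estimates the shared parameters as accurately, up to constants, as if all other parameters were known. It needs no initial value, and runs in polynomial time above a spectral threshold. For balanced designs and latent dimension at least two, we prove matching lower bounds. An example shows that the earlier theorem fails without a further condition on the support.

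## 1 Introduction

Latent space models explain the edges of a network by unobserved node positions (Hoff et al., 2002; Ma et al., 2020). When the edges are documents, each topic defines a layer, and nodes differ in the topics they care about. Zhang et al. (2024) introduced the preferential latent space model (PLSM) for such data. It has baseline effects $a$ and unit-length positions $U$, both shared by all layers, and a sparse nonnegative matrix $W$ of node-topic preferences.

Their main theorem bounds the error of projected gradient descent started near the truth. It requires edge probabilities of order at least $n^{-1/6}$, and its probability guarantee is empty for $K\ge n$. It also charges the error of estimating $W$ to $a$ and $U$. As a result, when a fixed fraction of $W$ is nonzero, the bounds for the shared parameters gain nothing from additional topics.

We analyze a different estimator. In each layer it first finds the interested nodes. It then computes nearly unbiased estimates of functions of that layer's parameters, by running a fixed-point iteration on triangular matrices. Finally it aligns the layers, which may involve very different sets of nodes.

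In summary, let edge probabilities be of order $\rho$, nonzero preferences of order $w$, and the fraction of nonzero preferences of order $q$. Let each pair of nodes exchange $m$ documents. The information per preference is $D=nqw^4m\rho$. Under the regularity conditions (A1)–(A4) of Section 4, and when $D\gtrsim\log(nKm)$, we recover the support of $W$ and obtain the squared-error risks
$$
\frac1{Km\rho}\ \text{ for }a,\qquad \frac{K}{w^2m\rho}\ \text{ for }W,\qquad \frac1{Kq^2w^4m\rho}\ \text{ for }U .
$$
The running time is polynomial if also $qD\gtrsim1$. For latent dimension at least two and bounded regularity constants, all three rates are minimax, and support recovery is impossible when $D$ is below a constant times $\log(nK)$. When $q$, $w$ and $m$ are of constant order, the result covers expected degrees of order $\log n$ with polynomially many topics. Larger degrees allow exponentially many topics.

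We know of no later improvement for the PLSM itself, but related models have received much attention. Tian et al. (2026) give uniform error bounds for a single layer. He et al. (2025) obtain a near-oracle rate in a Poisson model with $K\lesssim n$ layers. Xie and Huang (2026) obtain oracle limits for dense layers when $K^2\log^2n=o(n)$; see also Liu et al. (2026). In these multilayer models a layer acts additively or through a small matrix, so they do not cover node-specific multipliers with unknown support. Agterberg et al. (2025) normalize layerwise embeddings and pool them in a degree-corrected block model.

Several of our tools have precedents. The initial convex fit follows Ma et al. (2020). Removing bias by high-order expansions and independent subsamples is the approach of Robins et al. (2008), Koltchinskii and Li (2023) and Bonhomme et al. (2024). Kong and Valiant (2017) used triangular matrices to compute unbiased estimates of spectral moments. Our alignment matrix is that of Zhang and Zha (2004). The analysis here lets the order of the expansion grow like $\log(nKm)$ at a constant cost in variance.

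Section 2 sets out the model, Section 3 the estimator and Section 4 the results. Section 5 is a discussion. All proofs are in the supplement that follows it.

## 2 Preferential Latent Space Model

Write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, and $\circ$ is the entrywise product. We write $\lambda_j$ for the $j$th smallest eigenvalue and $I_S$ for the diagonal indicator matrix of $S\subset[n]$. Let $\operatorname{dist}(U,U')=\min_R\|U-U'R\|_F$, the minimum over orthogonal $R$.

As in the likelihood of Zhang et al. (2024), each pair $i\le j$ has $m_{ij}\ge1$ documents. The topic indicators $y^{(k)}_{ijl}$, $l\in[m_{ij}]$, $k\in[K]$, are independent Bernoulli variables with means $P^{(k)}_{ij}=\psi(\Lambda^{(k)}_{ij})$, where $\psi(x)=1/(1+e^{-x})$ and
$$
\Lambda^{(k)}_{ij}=a_i+a_j+x_{ik}^\top x_{jk},\qquad x_{ik}=W_{ik}u_i .
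$$
Here $W_{ik}\ge0$, and the rows $u_i\in\mathbb R^d$ of $U$ have unit length. Let $S_k=\{i:W_{ik}>0\}$ and
$$
\Sigma_k=U^\top I_{S_k}U,\qquad \Pi_k=I_{S_k}U\Sigma_k^{-1}U^\top I_{S_k},\qquad \Gamma_k=I_{S_k}U\Sigma_k^{-2}U^\top I_{S_k}.
$$
Set $M=\sum_k(I_{S_k}-\Pi_k)$ and $\Gamma=K^{-1}\sum_k\Gamma_k$. Then $M\succeq0$, $MU=0$ and $U^\top\Gamma U=I$.

**Proposition 1 (Identifiability).** *Consider parameters such that every $\Sigma_k$ is invertible, zero is the unique most frequent value among $x_{1k},\dots,x_{nk}$ for every $k$, and $\lambda_{d+1}(M)>0$. Among such parameters, the matrices $\Lambda^{(k)}$ determine $a$ and $W$, and determine $U$ up to an orthogonal transformation.*

## 3 Estimation

The estimator takes as input $d$, scales $\rho,w,q\in(0,1]$, an effective number of documents $m\ge1$, and a regularity constant $B\ge\max(2,d)$. Section 4 gives their meaning. Put
$$
N=nq,\qquad D=Nw^4m\rho,\qquad \ell=\log(nKm),\qquad L=\lceil\log_2(nKm)\rceil .
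$$
The small constants $\gamma,\eta$ and the large constant $C_1$ are powers of $B$, fixed in the proofs.

Let $\mathcal I$ be the interval $\{x:\psi(x)\le B\rho,\ \psi'(x)\ge\rho/B\}$. Its length is at most $4\log B$. Let $b(x)=\log(1+e^x)$ on $\mathcal I$, extended to a $C^2$ function that is quadratic on each side of $\mathcal I$. Thus $\rho/B\le b''\le B\rho$.

Until Section 3.3 we fix a topic and drop $k$. The matrix $X$ has rows $x_i$.

### 3.1 Pilot estimate

Let $\gamma_{-1}=\gamma_0=\gamma$ and $\gamma_t=\gamma(t^{-2}+L^{-1})$ for $t\in[L]$. For $t=-1,0,\dots,L$ in turn, place each unused observation in fold $t$ independently with probability $\gamma_t$. Let $\nu^{[t]}_{ij}$ be the fraction of the observations of pair $(i,j)$ that are unused before step $t$. Let $A^{[t]}_{ij}$ be the sum of that pair's observations in fold $t$, divided by $m_{ij}\gamma_t$. Both matrices are symmetric.

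*Step 1.* Put $f(G)=\sum_{i,j}\{b(G_{ij})-A^{[-1]}_{ij}G_{ij}\}$. Let $\hat\Lambda$ minimize $f(G)+\tau\|G\|_*$ over symmetric $G$, and set
$$
\hat\alpha=\hat\Lambda 1/n-(1^\top\hat\Lambda1)1/(2n^2).
$$

- If $qD\ge C_1$, use $\tau=\eta\rho w^2N$ and put $\hat G=\hat\Lambda$.
- Otherwise use $\tau=\eta\rho w^2\sqrt{nN}$ and put $\hat G=X'X'^\top$, where $X'$ minimizes $f(\hat\alpha1^\top+1\hat\alpha^\top+X'X'^\top)$ over a finite set $\mathcal X$. This set consists of the matrices with at most $BN$ nonzero rows, each taken from a fixed minimal $\eta w$-net of the ball of radius $Bw$.

With $H=I-11^\top/n$, let $\hat Z\hat Z^\top$ be a best positive semidefinite approximation to $H\hat GH$ of rank at most $d$. Project each row $\hat z_j$ onto the ball of radius $2Bw$.

*Step 2.* For each $i$, let $(\check\alpha_i,\check z_i)$ minimize, over $(\alpha,z)\in\mathbb R^{1+d}$,
$$
\sum_j\{\nu^{[0]}_{ij}b(\zeta_j)-A^{[0]}_{ij}\zeta_j\},\qquad \zeta_j=\alpha+\hat\alpha_j+z^\top\hat z_j .
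$$

*Step 3.* Choose $i_0$ to maximize the size of $\mathcal N_i=\{j:\|\check z_j-\check z_i\|\le w/(2B)\}$. Put
$$
\hat S=\mathcal N_{i_0}^c,\qquad \tilde x_i=(\check z_i-\check z_{i_0})1\{i\in\hat S\},\qquad \tilde a_i=\check\alpha_i+\check z_i^\top\check z_{i_0}-\|\check z_{i_0}\|^2/2 .
$$

### 3.2 Refinement

Introduce coordinates $\theta=(\beta,\Theta)$, where $\beta\in\mathbb R^n$ and $\Theta$ is $n\times d$ with zero rows outside $\hat S$. They represent $a(\theta)=\tilde a+w^2\beta$ and $X(\theta)=\tilde X+w\Theta$. With $\bar X=\tilde X/w$, the log odds are
$$
\Lambda(\theta)=\tilde\Lambda+w^2(\mathcal J\theta+\Theta\Theta^\top),\qquad \mathcal J\theta=\beta1^\top+1\beta^\top+\Theta\bar X^\top+\bar X\Theta^\top ,
$$
where $\tilde\Lambda$ is the pilot value. Let $V=\bar X(\bar X^\top\bar X)^{-1}$, and let $\mu$ be the uniform probability vector on $\hat S^c$. Define the linear map $\mathcal L=(\mathcal L_1,\mathcal L_2)$ on $n\times n$ matrices by
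$$
\mathcal L_1E=E\mu-\tfrac12(\mu^\top E\mu)1,\qquad
\mathcal L_2E=(I_{\hat S}-\tfrac12\bar XV^\top)\{E-(\mathcal L_1E)1^\top-1(\mathcal L_1E)^\top\}V .
$$
For $t\in[L]$, the update based on fold $t$ is
$$
\Phi^{[t]}(\theta)=\mathcal L\{\mathcal J\theta+E^{[t]}(\theta)\},\qquad
E^{[t]}_{ij}(\theta)=\frac{A^{[t]}_{ij}-\nu^{[t]}_{ij}\psi(\Lambda_{ij}(\theta))}{w^2\psi'(\tilde\Lambda_{ij})}.
$$

We read these formulas as power series in noncommuting variables $\theta_l$. Products keep the order in which they are written, and scalar functions are expanded about the constant term of their argument. Such series can be evaluated at strictly upper triangular matrices, where they are finite sums.

Define matrices $\mathsf T_l$, with rows and columns indexed by $0,\dots,L$, as follows. Their last rows are zero, and
$$
\text{row }t-1\text{ of }\mathsf T_l=\text{row }t\text{ of }\Phi^{[t]}_l(\mathsf T),\qquad t=L,\dots,1. \tag{1}
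$$
The right side involves only rows $t,\dots,L$ of the matrices and vanishes in columns before $t$. So (1) is an explicit recursion, and each $\mathsf T_l$ is strictly upper triangular. For a series $g$, our estimate $\hat g$ is the sum of the entries in row $0$ of $g(\mathsf T)$. It is linear in $g$.

We apply this to $a_i(\theta)$ and, for $i,j\in\hat S$, to $W_i(\theta)$, $\Pi_{ij}(\theta)$ and $\Gamma_{ij}(\theta)$. Here $W_i(\theta)=\{x_i(\theta)^\top x_i(\theta)\}^{1/2}$ and $u_i(\theta)=x_i(\theta)W_i(\theta)^{-1}$. The series $\Pi_{ij}$ and $\Gamma_{ij}$ come from the formulas of Section 2, with $\Sigma(\theta)^{-1}$ expanded as a Neumann series, and are then symmetrized in $i,j$. Entries involving an index outside $\hat S$ are zero.

### 3.3 Pooling

**Algorithm 1.**

1. For each $k$, compute $\hat S_k$, $\hat a^{(k)}$, $\hat W_{\cdot k}$, $\hat\Pi_k$ and $\hat\Gamma_k$ as above. Let $\tilde\Pi_k$ be the pilot value $\Pi(0)$.
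2. Clip $\hat W_{ik}$ to $[w/B,Bw]$ for $i\in\hat S_k$. Let $\hat a$ be $K^{-1}\sum_k\hat a^{(k)}$, with entries clipped to $\{x-x'/2:x,x'\in\mathcal I\}$.
3. Form $\hat\Gamma=K^{-1}\sum_k\hat\Gamma_k$ and
$$
\hat M=\sum_k(I_{\hat S_k}-\hat\Pi_k)+\operatorname{Diag}(\delta),\qquad
\delta_i=\Big(\sum_{k:\,i\in\hat S_k}\|\hat\Pi_k-\tilde\Pi_k\|_F-\frac{Kq}{4B}\Big)_+ .
$$
4. Let $F$ hold orthonormal eigenvectors for the $d$ smallest eigenvalues of $\hat M$. Project its rows onto the ball of radius $2B/\sqrt n$ to get $\bar F$. Let $\hat U$ be $\bar F(\bar F^\top\hat\Gamma\bar F)^{-1/2}$ with rows normalized.

If a step is undefined, it returns an arbitrary value in the permitted range. The shift $\delta$ keeps a few inaccurate layers from closing the spectral gap of $\hat M$.

## 4 Theoretical Results

From now on, $x\lesssim y$ means $x\le B^cy$ for an absolute constant $c$, and $C$ denotes such a factor $B^c$. Thus $B$, and with it $d$, may grow at a polynomial cost.

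The parameter space $\Omega(B)$ consists of all $(a,W,U)$ satisfying the following for every $k$.

- **(A1)** Every $\Lambda^{(k)}_{ij}$ lies in $\mathcal I$.
- **(A2)** $w/B\le W_{ik}\le Bw$ for $i\in S_k$. Also $|S_k|\le BN$ and $\Sigma_k\succeq(N/B)I$.
- **(A3)** Every closed ball of radius $w/B$ contains at most $|S_k^c|-n/B$ of the points $x_{ik}$, $i\in S_k$.
- **(A4)** Each node lies in at most $BKq$ of the sets $S_1,\dots,S_K$, and $\lambda_{d+1}(M)\ge Kq/B$.

Conditions (A2)–(A4) are quantitative forms of those in Proposition 1. Condition (A3) holds automatically if $|S_k|\le n/3$ and $B\ge3$. It allows larger supports when the points are spread out. Condition (A4) does not require any two given nodes to share a topic. It holds for typical supports.

**Proposition 2.** *Suppose $U^\top U\succeq(n/\kappa)I$ and the events $\{i\in S_k\}$ are independent with probability $q$. Suppose $\min(n,K)q\ge c\kappa\log(nK)$ for a large absolute constant $c$, and $B\ge4\kappa$. With probability at least $1-(nK)^{-1}$, (A4) and the conditions on $|S_k|$ and $\Sigma_k$ in (A2) hold. So does (A3) if $q\le1/4$.*

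Let $m_0=\min_{i,j}m_{ij}$.

**Assumption 1.** $m\ge m_0$, and $\sum_{j\in T}m_{ij}^{-1}\le B|T|/m$ for all $i$ and all $T\in\{[n],S_1,\dots,S_K\}$.

The choice $m=m_0$ is always valid. The assumption lets $m$ be as large as a harmonic mean of the document counts.

**Assumption 2.** $D\ge C_0(m/m_0)^2\ell$, where $C_0$ is a sufficiently large fixed power of $B$.

This is the only condition on the signal strength. We can now state the main theorem.

**Theorem 1.** *Let $(a,W,U)\in\Omega(B)$, and suppose Assumptions 1 and 2 hold. With probability at least $1-(nKm)^{-2}$, Algorithm 1 has $\hat S_k=S_k$ for all $k$. Moreover,*
$$
\mathbb E\|\hat a-a\|^2\lesssim\frac1{Km\rho},\qquad
\mathbb E\|\hat W-W\|_F^2\lesssim\frac K{w^2m\rho},\qquad
\mathbb E\operatorname{dist}^2(\hat U,U)\lesssim\frac1{Kq^2w^4m\rho}. \tag{2}
$$
*Condition (A4) is needed only for the last bound. If $qD\ge C_1$, the algorithm runs in polynomial time, with convex programs and eigendecompositions treated as exact operations.*

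To compare with Zhang et al. (2024), take $B$ bounded, $q$ of constant order and $m_{ij}=m$. Their parameter space requires $\|a\|_\infty\le M_1/4$, $\max\Lambda^{(k)}_{ij}\le-(1-C_*)M_1$, and a zero entry in $W$. These force $C_*\ge1/2$ and $e^{M_1}\gtrsim\rho^{-2}$. The factor $e^{(1+C_*)M_1}$ in their Theorem 1 and Corollary 1 is therefore at least of order $\rho^{-3}$. Their condition $e^{3M_1}=O(n)$ gives $\rho\gtrsim n^{-1/6}$.

| | Zhang et al. (2024), at best | Theorem 1 |
|---|---|---|
| Error for $a$ | $\log n/(m\rho^3)$ | $1/(Km\rho)$ |
| Error for $W$ | $K\log n/(w^2m\rho^3)$ | $K/(w^2m\rho)$ |
| Error for $U$ | $\log n/(w^4m\rho^3)$ | $1/(Kw^4m\rho)$ |
| Range, if $w,m$ are constant | $\rho\gtrsim n^{-1/6}$, $K<n$ | $n\rho\gtrsim\log(nK)$ |
| Initial value | near the truth | none |

Their bounds hold with high probability, while (2) is in expectation. The next result gives a high-probability version, which is entrywise for $a$ and $W$.

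**Corollary 1.** *Under the conditions of Theorem 1, suppose also that $D\ge C_0(m/m_0)^2\ell^2$. With probability at least $1-(nKm)^{-1}$,*
$$
\|\hat a-a\|_\infty^2\lesssim\frac{\ell}{nKm\rho},\qquad
\max_{i,k}|\hat W_{ik}-W_{ik}|^2\lesssim\frac{\ell}{Nw^2m\rho},\qquad
\operatorname{dist}^2(\hat U,U)\lesssim\frac{\ell}{Kq^2w^4m\rho}.
$$

The earlier theorem has no counterpart of (A3) or (A4). Some further condition on the support is unavoidable.

**Proposition 3.** *Theorem 1 of Zhang et al. (2024) does not hold under its stated hypotheses alone. There are parameters satisfying them for which it asserts $\operatorname{dist}^2(U^{(t)},U)=O(\log n)$ for large $t$, while the error is of order $n$ with probability at least $1/2$.*

Finally, the rates in (2) cannot be improved when $B$ is bounded.

**Theorem 2.** *Let $m_{ij}=m$ for all $i,j$, let $d\ge2$ and $n\ge C$, and suppose $\Omega(B)$ is nonempty.*

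*(i) If $D\ge1$, each of the three minimax risks over $\Omega(3B)$ is at least $C^{-1}$ times the corresponding rate in (2). This holds even if the other two parameters and the support of $W$ are known.*

*(ii) If $D\le C^{-1}\log(nK)$, every estimator of the support of $W$ errs with probability at least $1/2$ at some point of $\Omega(3B)$.*

So, when $m$ is at most polynomial in $nK$, the threshold for exact support recovery is of order $D\asymp\log(nK)$.

## 5 Discussion

The polynomial-time condition $qD\ge C_1$ adds to Assumption 2 only when $q$ is below order $1/\ell$. With $d=m=1$, equal baselines, $u_i=1$ and random $W_{ik}\in\{0,w\}$, a layer is a planted dense subgraph. For $q\to0$, Sohn and Wein (2025) show that low-degree polynomials fail to estimate such a subgraph below a threshold that corresponds to $qD\asymp1$. This suggests that our condition has the right order. We do not prove computational hardness.

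Our results concern Algorithm 1, and they leave open whether projected gradient descent attains the same rates. The algorithm takes the scales as known, and its constants are chosen for the proof rather than for practice. We have not optimized the dependence on $B$. Preferences too small to be detected are not covered.

## Supplementary Material

### S1 Proofs of the propositions

**Proof of Proposition 1.** The matrix $H\Lambda^{(k)}H$ is the Gram matrix of the centered $x_{ik}$, so it determines them up to a rigid motion. The most frequent value locates the origin. This gives $S_k$, $W_{\cdot k}$, $a$, and $u_i^\top u_j$ for $i,j\in S_k$, and hence $M$ and $\Gamma$. If $F$ is a basis of $\ker M$, then $U=F\Psi$ for some invertible $\Psi$. The identity $U^\top\Gamma U=I$ gives $UU^\top=F(F^\top\Gamma F)^{-1}F^\top$. ∎

**Proof of Proposition 2.** We use the matrix Chernoff bound (Tropp, 2012). Take a sum of independent positive semidefinite matrices of size $s$ and norm at most one, whose mean is $\succeq\lambda I$. The sum is $\succeq(\lambda/2)I$ except with probability $se^{-\lambda/8}$.

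This bound gives $\Sigma_k\succeq N/(2\kappa)\,I$ except with probability $de^{-N/(8\kappa)}\le q/4$. Scalar Chernoff bounds give $|S_k|\le4N/3$ and at most $2Kq$ topics per node. If $q\le1/4$, then $|S_k|\le n/3$, which gives (A3).

For a unit vector $x$ with $U^\top x=0$ we have $\mathbb E\|U^\top I_{S_k}x\|^2\le q$. Reading $\Pi_k$ as the projection onto the columns of $I_{S_k}U$, we get
$$
\mathbb E\,x^\top(I_{S_k}-\Pi_k)x\ge q-2\kappa q/N-q/4\ge q/2 .
$$
The matrix Chernoff bound on the orthogonal complement of the columns of $U$ gives $\lambda_{d+1}(M)\ge Kq/4$. For large $c$, the failure probabilities sum to at most $(nK)^{-1}$. ∎

**Proof of Proposition 3.** Take $K=1$, $d=2$, $a_i=-1$, $4\mid n$, and all $m_{ij}$ equal to a large constant. Let $W_{i1}=1$ on the first half of the nodes and $0$ on the second. In each half, let the rows of $U$ be split equally between the two coordinate vectors. Obtain $U'$ by rotating the second half through a small fixed angle $\phi$.

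The two parameters give the same distribution, and $\operatorname{dist}^2(U,U')\asymp n\phi^2$. Both lie in the parameter space of Zhang et al. (2024), with $M_1=4$ and $C_*=3/4$. Both have squared singular values $n/2$ and condition number $\kappa_0=1$, so they satisfy the signal conditions and have the same tuning parameters.

Start the iteration at $(a,W,U)$. The initialization condition asks that the squared distance to the true positions be at most a small constant times $n$. It holds for both parameters if $\phi$ is small. The iterates have the same law in both cases, and they cannot be within $\operatorname{dist}(U,U')/3$ of both $U$ and $U'$. ∎

### S2 The pilot estimate

The proofs use one more small constant, $r$. We choose $\gamma$ and $r$ first, then $\eta$, then $C_1$, then $C_0$, each as a power of $B$. Until the end of Lemma S2, implied constants do not depend on these choices.

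Let $\mathcal F_t$ be generated by the membership and values of the folds up to $t$. Put $\Xi^{[t]}=A^{[t]}-\nu^{[t]}\circ P$. For an observation $o$ unused before step $t$, let $\varepsilon_o$ indicate that it enters fold $t$ and equals one. Given $\mathcal F_{t-1}$, the $\varepsilon_o$ are independent Bernoulli variables with means at most $B\rho\gamma_t$. The entry $\Xi^{[t]}_{ij}$ is the centered sum of those belonging to pair $(i,j)$, divided by $m_{ij}\gamma_t$. We always apply Bernstein's inequality to the $\varepsilon_o$.

Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that
$$
\sum_{j\in T}(1-\nu^{[t]}_{ij})\le10\gamma|T|\qquad\text{for all }i\text{ and }T\in\{S,[n]\}.
$$

**Lemma S1.** *With probability at least $1-(nKm)^{-2}$, the following holds in every layer. All the events $\mathcal G_t$ occur, $\hat S=S$, and, after an orthogonal transformation of $X$,*
$$
\|\tilde a-a\|_\infty\lesssim\eta w^2,\qquad \max_i\|\tilde x_i-x_i\|\lesssim\eta w. \tag{S1}
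$$

*Proof.* Put $h=3\ell+\log(9B)\lesssim\ell$. Assumption 2 gives
$$
Nw^4m_0\rho\ge C_0\ell. \tag{S2}
$$
Also $N/B\le|S|\le BN$, $N\ge1/B$ and $|S^c|\ge n/B$.

Observations are used independently, each with probability at most $\sum_t\gamma_t\le5\gamma$. The events $\mathcal G_t$ are decreasing in $t$. By Chernoff's bound and (S2), they all hold except with probability $2ne^{-h}$.

*The noise matrix.* Write $\Xi=\Xi^{[-1]}$. Consider a symmetric Gaussian matrix with independent centered entries, largest row sum of variances $\sigma^2$, and largest variance $\sigma_*^2$. For $h\ge\max(2,\log n)$, its operator norm has $L^h$ norm at most $c(\sigma+\sigma_*\sqrt h)$. This is Theorem 1.1 of Bandeira and van Handel (2016) combined with Gaussian concentration.

Symmetrize $\Xi$ by multiplying the $\varepsilon_o$ by independent standard Gaussians. Given the $\varepsilon_o$, the result is such a matrix, with variances $A^{[-1]}_{ij}/(m_{ij}\gamma)$. By Bernstein's inequality,
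$$
\|\sigma^2\|_{L^h}\lesssim\frac{n\rho}{m\gamma}+\frac h{(m_0\gamma)^2},\qquad
\|\sigma_*^2\|_{L^h}\lesssim\frac{\rho}{m_0\gamma}+\frac h{(m_0\gamma)^2}.
$$
So, except with probability $e^{-h}$,
$$
\|\Xi\|\lesssim\sqrt{n\rho/(m\gamma)}+\sqrt{h\rho/(m_0\gamma)}+h/(m_0\gamma).
$$
The first term divided by $\tau$ is $(\gamma\eta^2qD)^{-1/2}$ in the first case of Step 1, and $(\gamma\eta^2D)^{-1/2}$ in the second. The other terms are controlled by (S2). Hence $\|\Xi\|\le\tau/2$ when $C_1$ and $C_0$ are large.

*Step 1.* Let $\Delta=\hat\Lambda-\Lambda$. Let $\Delta''$ be its compression to the null space of $\Lambda$, and let $\Delta'=\Delta-\Delta''$. Then $\Delta'$ has rank at most $2(d+2)$, and $\|\hat\Lambda\|_*\ge\|\Lambda\|_*+\|\Delta''\|_*-\|\Delta'\|_*$. Since $b'(\Lambda)=P$, strong convexity gives
$$
\frac{\rho}{2B}\|\Delta\|_F^2\le\langle\Xi,\Delta\rangle+\tau(\|\Delta'\|_*-\|\Delta''\|_*)\le\tfrac32\tau\|\Delta'\|_* .
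$$
Thus $\|\Delta\|_F\lesssim\tau/\rho$.

Put $\bar x=n^{-1}\sum_ix_i$, $z_i=x_i-\bar x$ and $\alpha_i=a_i+\bar x^\top x_i-\|\bar x\|^2/2$. Then $\Lambda=\alpha1^\top+1\alpha^\top+ZZ^\top$ and $\|\bar x\|\lesssim qw$. The formula for $\hat\alpha$ returns $\alpha$ when applied to $\Lambda$. In both cases, therefore,
$$
\|\hat\alpha-\alpha\|\lesssim\|\Delta\|_F/\sqrt n\lesssim\eta\sqrt Nw^2. \tag{S3}
$$
We claim that
$$
\|H\hat GH-ZZ^\top\|_F\lesssim\eta Nw^2. \tag{S4}
$$
In the first case this follows from the bound on $\Delta$.

In the second case $qD<C_1$, so $q\le\eta$ when $C_0$ is large. Since $\|\alpha-a\|\lesssim q\sqrt Nw^2$, we get $\|\hat\alpha-a\|\lesssim\eta\sqrt Nw^2$. Round the nonzero rows of $X$ to the net to obtain $X^\circ\in\mathcal X$. For $X'\in\mathcal X$, let $E=X'X'^\top-X^\circ X^{\circ\top}$. Its entries are $\lesssim w^2$, and it is supported on $T\times T$ for some $T$ with $|T|\le2BN$.

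Let $h'=h+\log|\mathcal X|\lesssim N\ell\log(1/\eta)$. Except with probability $2e^{-h}$, Bernstein's inequality and (S2) give, for all $X'\in\mathcal X$,
$$
|\langle\Xi,E\rangle|\lesssim\sqrt{\frac{\rho h'}{m_0\gamma}}\|E\|_F+\frac{w^2h'}{m_0\gamma}\le\eta\rho Nw^2\|E\|_F+\eta^2\rho N^2w^4 .
$$
The matrix $G^\circ=\hat\alpha1^\top+1\hat\alpha^\top+X^\circ X^{\circ\top}$ satisfies $\|I_T(G^\circ-\Lambda)I_T\|_F\lesssim\eta Nw^2$. At the minimizer $X'$,
$$
\frac\rho{2B}\|E\|_F^2\le\langle\Xi,E\rangle+B\rho\|I_T(G^\circ-\Lambda)I_T\|_F\|E\|_F .
$$
Hence $\|E\|_F\lesssim\eta Nw^2$. Together with $\|X^\circ X^{\circ\top}-XX^\top\|_F\lesssim\eta Nw^2$, this gives (S4).

By Cauchy–Schwarz, $Z^\top Z\succeq(1-|S|/n)X^\top X\succeq B^{-4}Nw^2I$. Lemma 5.4 of Tu et al. (2016) states that
$$
\operatorname{dist}^2(\hat Z,Z)\le\frac{\|\hat Z\hat Z^\top-ZZ^\top\|_F^2}{2(\sqrt2-1)\lambda_1(Z^\top Z)} .
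$$
The best low-rank approximation at most doubles the error in (S4), and projecting the rows does not increase the distance. After an orthogonal transformation of $X$, we therefore have
$$
\|\hat Z-Z\|_F\lesssim\eta\sqrt Nw. \tag{S5}
$$

*Step 2.* Let $v_j=(n^{-1/2},z_j/(w\sqrt N))$, and define $\hat v_j$ from $\hat z_j$ in the same way. The eigenvalues of $\sum_jv_jv_j^\top$ lie in $[1/C,C]$. Also
$$
\|v_j\|^2\lesssim1/n+1\{j\in S\}/N,\qquad \sum_j\|\hat v_j-v_j\|^2\lesssim\eta^2,\qquad \|\hat v_j\|\lesssim N^{-1/2}.
$$
On $\mathcal G_0$, for small $\gamma$ and $\eta$, it follows that $\sum_j\nu^{[0]}_{ij}\hat v_j\hat v_j^\top\succeq C^{-1}I$. So the objective of Step 2 is $\rho/C$-strongly convex in the coordinates $(\sqrt n\alpha,w\sqrt Nz)$. Its gradient at $(\alpha_i,z_i)$ is
$$
\sum_j\nu^{[0]}_{ij}\{b'(\Lambda_{ij}+e_j)-b'(\Lambda_{ij})\}\hat v_j-\sum_j\Xi^{[0]}_{ij}\hat v_j,
$$
where $e_j=\hat\alpha_j-\alpha_j+z_i^\top(\hat z_j-z_j)$.

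By (S3) and (S5), the first sum has norm $\lesssim\eta\rho\sqrt Nw^2$. Apply Bernstein's inequality given $\mathcal F_{-1}$. Except with probability $2n(d+1)e^{-h}$, the second sum has norm
$$
\lesssim\sqrt{h\rho/(m_0\gamma)}+h/(m_0\gamma\sqrt N)\le\eta\rho\sqrt Nw^2
$$
for all $i$. Hence $|\check\alpha_i-\alpha_i|\lesssim\eta w^2$ and $\|\check z_i-z_i\|\lesssim\eta w$.

*Step 3.* For small $\eta$, the last error is at most $w/(8B)$. If $i\notin S$, then $\mathcal N_i=S^c$. If $i\in S$, then $\mathcal N_i\subset S$ and $\|x_j-x_i\|\le3w/(4B)$ for $j\in\mathcal N_i$, so $|\mathcal N_i|<|S^c|$ by (A3). Thus $i_0\notin S$ and $\hat S=S$. Since $z_{i_0}=-\bar x$, the formulas of Step 3 return $x_i$ and $a_i$ when applied to $(\alpha,Z)$. This gives (S1).

The failure probability over all layers is at most $9nKBe^{-h}\le(nKm)^{-2}$. ∎

### S3 The refinement

We analyze a modified procedure. In a layer where $\hat S\ne S$ or (S1) fails, replace the pilot by the truth. If $\mathcal G_t$ fails for some $t\ge1$, replace $\Phi^{[t]}$ by the constant map equal to the true coordinates $\theta^*$, defined below. The modified procedure agrees with Algorithm 1 on the event of Lemma S1, and its layers are independent.

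By (S1) and (A2), the rows of $V$ have norm $\lesssim1/N$, and $\|V^\top X/w-I\|\lesssim\eta$. By the polar decomposition, a further orthogonal transformation of $X$, within $C\eta$ of the identity, makes $V^\top X$ symmetric. Let $\theta^*=(\beta^*,\Theta^*)$ be the coordinates of the resulting $(a,X)$. Then $\theta^*$ is $\mathcal F_0$-measurable, $\|\theta^*\|_\infty\lesssim\eta$, and $V^\top\Theta^*$ is symmetric.

Using $\bar X^\top\mu=\Theta^\top\mu=0$ and $\bar X^\top V=I$, direct calculation gives
$$
\mathcal L_1\mathcal J\theta=\beta,\qquad \mathcal L_2\mathcal J\theta=\Theta+\tfrac12\bar X(\Theta^\top V-V^\top\Theta).
$$
Hence $\mathcal L\mathcal J\theta^*=\theta^*$.

Let $\mathcal A$ be the Banach algebra of series $g=\sum_\omega g_\omega\theta^\omega$, summed over words $\omega$, with norm $\|g\|_{\mathcal A}=\sum_\omega|g_\omega|r^{|\omega|}$. Write $|g|_+=\|g-g(0)\|_{\mathcal A}$. Grouping words by their first letter gives
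$$
g=g(0)+\sum_l\theta_lg_l,\qquad |g|_+=r\sum_l\|g_l\|_{\mathcal A}. \tag{S6}
$$
We take $\eta$ small enough that $\|\theta^*\|_\infty\le r/4$. Evaluation at $\theta^*$ is then multiplicative and bounded by the norm.

Take $p=4$ for Theorem 1 and $p=\max(4,4\ell)$ for Corollary 1. In both cases
$$
D\ge C_0(m/m_0)^2p\ell/6. \tag{S7}
$$
For a linear form $\xi=\sum_oc_o\{\varepsilon_o-\mathbb E(\varepsilon_o\mid\mathcal F_{t-1})\}$ with $\mathcal F_{t-1}$-measurable coefficients, put
$$
[\xi]=\sqrt{p\operatorname{Var}(\xi\mid\mathcal F_{t-1})}+p\max_o|c_o| .
$$
This is a seminorm. By Bernstein's inequality, the conditional $L^p$ norm of $\xi$ is at most $c[\xi]$. For forms $\xi_k$ from distinct layers, $[\sum_k\xi_k]\le2(\sum_k[\xi_k]^2)^{1/2}$.

**Lemma S2.** *For $t\in[L]$ and every coordinate $l$, the following hold.*

*(a) The difference $\xi^{[t]}_l=\Phi^{[t]}_l(\theta^*)-\theta_l^*$ is such a linear form, and $[\xi^{[t]}_l]\lesssim\sqrt{p/(\gamma_tD)}$.*

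*(b) For the $\beta$ coordinates, $\Phi_l^{[t]}$ involves only the variables $\beta$, and (a) holds with $D/q$ in place of $D$.*

*(c) $\mathbb E(\|\Phi^{[t]}_l\|_{\mathcal A}^p\mid\mathcal F_{t-1})\le(r/2)^p$.*

*Proof.* The claims are immediate off $\mathcal G_t$, so assume $\mathcal G_t$. Each coordinate of $\mathcal LE$ is a linear combination, with absolute coefficient sum $\lesssim1$, of row averages
$$
|T|^{-1}\sum_{j\in T}c_jE_{ij},\qquad T\in\{S,[n]\},\quad|c_j|\le1. \tag{S8}
$$
For $\mathcal L_1$, only $T=[n]$ occurs, and $c_j=0$ on $S$. For $j\notin S$, both $(\mathcal J\theta)_{ij}$ and $\Lambda_{ij}(\theta)$ involve only $\beta$.

We have $\xi^{[t]}=\mathcal LE^{[t]}(\theta^*)$ and $E^{[t]}_{ij}(\theta^*)=\Xi^{[t]}_{ij}/\{w^2\psi'(\tilde\Lambda_{ij})\}$. Also $\psi'(\tilde\Lambda_{ij})\gtrsim\rho$, because $|(\log\psi')'|\le1$. Put $D_T=|T|w^4m\rho$. By Assumption 1, an average (S8) of $E^{[t]}(\theta^*)$ has seminorm
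$$
\lesssim\sqrt{\frac p{\gamma_tD_T}}+\frac{p\,m/m_0}{\gamma_tD_T}.
$$
Now $D_S\ge D/B$, $D_{[n]}=D/q$ and $\gamma_t\ge\gamma/(3\ell)$. By (S7), the second term is at most the first when $C_0$ is large. This proves (a) and (b).

For (c), use the identity
$$
\frac{\psi(x+\zeta)-\psi(x)}{\psi'(x)}=(e^\zeta-1)\{1+\psi(x)(e^\zeta-1)\}^{-1}.
$$
If $\|\zeta\|_{\mathcal A}$ is small, the right side differs from $\zeta$ by at most $c\|\zeta\|_{\mathcal A}^2$ in norm. Take $\zeta=\Lambda_{ij}(\theta)-\tilde\Lambda_{ij}$, whose norm is $\lesssim w^2r$. This yields
$$
\mathcal J\theta+E^{[t]}(\theta)=E^{[t]}(0)+(11^\top-\nu^{[t]})\circ\mathcal J\theta-\nu^{[t]}\circ Q(\theta),\qquad \|Q_{ij}\|_{\mathcal A}\lesssim r^2 .
$$
By (S8) and $\mathcal G_t$, we get $|\Phi_l^{[t]}|_+\le C(\gamma+r)r$. This is at most $r/16$ for small $\gamma$ and $r$. Finally,
$$
\|\Phi^{[t]}_l\|_{\mathcal A}\le|\theta_l^*|+|\xi_l^{[t]}|+2|\Phi^{[t]}_l|_+\le 3r/8+|\xi_l^{[t]}| .
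$$
By (a) and (S7), the last term has conditional $L^p$ norm $\lesssim(\gamma C_0)^{-1/2}$. This is at most $r/8$ for large $C_0$. ∎

From here on, implied constants may include powers of $1/\gamma$ and $1/r$. The next lemma shows that errors from different layers add in squares.

**Lemma S3.** *For each layer $k$, let $g_k$ be an $\mathcal F_0$-measurable series with $|g_k|_+\le c_k$, where $c_k$ is deterministic. Then*
$$
\Big\|\sum_k\{\hat g_k-g_k(\theta_k^*)\}\Big\|_{L^p}\lesssim\sqrt{\frac pD\sum_kc_k^2}.
$$
*If the series involve only $\beta$, then $D$ may be replaced by $D/q$.*

*Proof.* In one layer, define $\mathcal R_tg=g(0)+\sum_l\Phi_l^{[t]}g_l$. Put $g^{[0]}=g$ and $g^{[t]}=\mathcal R_tg^{[t-1]}$. By (1) and (S6), row $t-1$ of $g(\mathsf T)$ has the same sum as row $t$ of $(\mathcal R_tg)(\mathsf T)$. The last row of any $g(\mathsf T)$ sums to $g(0)$. Therefore
$$
\hat g=g^{[L]}(0).
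$$
Next, $|g^{[t]}|_+\le\sum_l\|\Phi_l^{[t]}\|_{\mathcal A}\|g_l^{[t-1]}\|_{\mathcal A}$, and $g^{[t-1]}$ is $\mathcal F_{t-1}$-measurable. Conditional Minkowski, Lemma S2(c) and (S6) give
$$
\big\|\,|g_k^{[t]}|_+\big\|_{L^p}\le2^{-t}c_k. \tag{S9}
$$

The increment at the truth is
$$
g^{[t]}(\theta^*)-g^{[t-1]}(\theta^*)=\sum_l\xi_l^{[t]}g_l^{[t-1]}(\theta^*).
$$
It is a linear form with seminorm $\lesssim\sqrt{p/(\gamma_tD)}\,|g^{[t-1]}|_+$. Sum it over the layers, and use (S9), $p\ge2$ and $\gamma_t\ge\gamma t^{-2}$. The sum has $L^p$ norm
$$
\lesssim t2^{-t}\sqrt{p/D}\,\Big(\sum_kc_k^2\Big)^{1/2},
$$
which is summable over $t$.

It remains to use $|g^{[L]}(0)-g^{[L]}(\theta^*)|\le|g^{[L]}|_+$. By (S9), these terms contribute at most $2^{-L}\sqrt K(\sum_kc_k^2)^{1/2}$, and $2^{-L}\sqrt K\le1/(nm)\le\sqrt{q/D}$.

If $g$ involves only $\beta$, then so does every $g^{[t]}$, and Lemma S2(b) gives the last claim. ∎

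### S4 Proofs of Theorem 1 and Corollary 1

**The series.** For $i\in S$ we have $W_i(\theta)^2=\|\tilde x_i\|^2(1+\phi_i)$ with $\|\phi_i\|_{\mathcal A}\lesssim r$. For small $r$, the binomial series converge. Each entry of $u_i(\theta)-u_i(0)$ then has norm $\lesssim r$, and each entry of $\Sigma(\theta)-\Sigma(0)$ has norm $\lesssim Nr$. Since $\Sigma(0)\succeq N/(2B)\,I$, the Neumann series for $\Sigma(\theta)^{-1}$ converges, with entries of norm $\lesssim1/N$. Consequently
$$
|a_i|_+\lesssim w^2,\qquad|W_i|_+\lesssim w,\qquad|\Pi_{ij}|_+\lesssim N^{-1},\qquad|\Gamma_{ij}|_+\lesssim N^{-2}. \tag{S10}
$$
These four quantities are invariant under orthogonal transformations of $X$, so at $\theta^*$ they take their true values.

**Baselines and preferences.** We have $a_i=\Lambda_{ij}-\Lambda_{jj}/2$ for $j\notin S$, so clipping only reduces the errors. Lemma S3 gives
$$
\|\hat a_i-a_i\|_{L^p}\lesssim w^2\sqrt{\frac{pq}{KD}}=\sqrt{\frac p{nKm\rho}},\qquad
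\|\hat W_{ik}-W_{ik}\|_{L^p}\lesssim w\sqrt{\frac pD}. \tag{S11}
$$
The second error is zero off the support, which has at most $BNK$ entries. Summing gives the first two bounds in (2) for the modified procedure.

**The column space of $U$.** Put $\omega_i=\sum_{k:i\in S_k}\|\hat\Pi_k-\Pi_k\|_F$. By Lemma S3, its summands have $L^p$ norm $\lesssim\sqrt{p/D}$. They are independent. For large $C_0$, therefore,
$$
\mathbb E\omega_i\le Kq/(8B),\qquad\|\omega_i-\mathbb E\omega_i\|_{L^4}\lesssim\sqrt{Kq/D}.
$$
By (S10) and $\|\theta^*\|_\infty\lesssim\eta$, we have $\|\tilde\Pi_k-\Pi_k\|_F\le1/(8B^2)$ for small $\eta$. Thus
$$
\omega_i-\frac{3Kq}{8B}\le\delta_i\le\Big(\omega_i-\frac{Kq}{8B}\Big)_+\le|\omega_i-\mathbb E\omega_i|. \tag{S12}
$$
Each $\hat\Pi_k-\Pi_k$ is supported on $S_k\times S_k$, so $\sum_k(\hat\Pi_k-\Pi_k)\preceq\operatorname{Diag}(\omega)$. With (S12) and (A4), this gives the deterministic bound $\lambda_{d+1}(\hat M)\ge Kq/(2B)$.

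Let $\Psi=F^\top U$ and $\epsilon_1=\|U-F\Psi\|_F/\sqrt n$. Since $MU=0$,
$$
\sqrt n\,\epsilon_1\le\frac{\|\hat MU\|_F}{\lambda_{d+1}(\hat M)}\lesssim\frac1{Kq}\Big\{\Big\|\sum_k(\hat\Pi_k-\Pi_k)U\Big\|_F+\|\delta\|\Big\}. \tag{S13}
$$
Apply Lemma S3 to $g_k=\sum_j\Pi^{(k)}_{ij}(\theta)U_{js}$, for which $c_k\lesssim1\{i\in S_k\}$. Each entry of the matrix in (S13) then has $L^p$ norm $\lesssim\sqrt{pKq/D}$. With (S12), we obtain $\|\epsilon_1\|_{L^4}\lesssim(KqD)^{-1/2}$.

**The remaining linear transformation.** Put $E_k=\hat\Gamma_k-\Gamma_k$ and $E=K^{-1}\sum_kE_k$. Define
$$
\epsilon_2=\sqrt n\|EU\|_F,\qquad\epsilon_3=N\Big(K^{-1}\sum_k\|E_k\|_F^2\Big)^{1/2}.
$$
For an entry in row $i$ of $EU$, Lemma S3 applies with $c_k\lesssim1\{i\in S_k\}/(KN)$. It also applies to each entry of each $E_k$. Hence
$$
\|\epsilon_2\|_{L^p}\lesssim\sqrt{p/(KqD)},\qquad\|\epsilon_3\|_{L^p}\lesssim\sqrt{p/D}.
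$$
We claim that
$$
\operatorname{dist}(\hat U,U)\lesssim\sqrt n(\epsilon_1+\epsilon_2+\epsilon_1\epsilon_3). \tag{S14}
$$
The left side never exceeds $2\sqrt n$, so we may assume that the sum in parentheses is below a small negative power of $B$.

By (A2) and (A4), $U^\top U\succeq(BKq)^{-1}\sum_k\Sigma_k\succeq(n/B^2)I$ and $\|\Gamma\|\le B^2/n$. The singular values of $\Psi$ therefore lie in $[\sqrt n/(2B),\sqrt n]$. The rows of $U\Psi^{-1}$ lie in the ball used to define $\bar F$, so projecting brings $F$ no farther from $U\Psi^{-1}$.

Put $U'=\bar F\Psi$ and $\Delta=U'-U$. Then $\Delta$ has rows of norm $\lesssim1$, and $\|\Delta\|_F\lesssim\sqrt n\epsilon_1$. For $O=U'^\top\hat\Gamma U'$,
$$
O-I=(U'^\top\Gamma U'-U^\top\Gamma U)+U'^\top EU+U^\top E\Delta+\Delta^\top E\Delta .
$$
The first three terms have Frobenius norm $\lesssim\epsilon_1+\epsilon_2$. For the last, use $\|I_{S_k}\Delta\|_F^2\lesssim N$ and $\sum_k\|I_{S_k}\Delta\|_F^2\lesssim KN\epsilon_1^2$. Cauchy–Schwarz gives
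$$
\|\Delta^\top E\Delta\|_F\le K^{-1}\sum_k\|E_k\|_F\|I_{S_k}\Delta\|_F^2\lesssim\epsilon_1\epsilon_3 .
$$

In particular $\|O-I\|_F\le1/2$. The matrix $\bar F(\bar F^\top\hat\Gamma\bar F)^{-1/2}$ has Gram matrix $U'O^{-1}U'^\top$, so it equals $U'O^{-1/2}$ up to an orthogonal transformation. Normalizing the rows at most doubles their distance to unit vectors. This proves (S14).

By Cauchy–Schwarz and the $L^4$ bounds,
$$
\mathbb E\operatorname{dist}^2(\hat U,U)\lesssim\frac n{KqD}=\frac1{Kq^2w^4m\rho}.
$$

**Conclusion of Theorem 1.** Algorithm 1 differs from the modified procedure with probability at most $(nKm)^{-2}$. Its three squared errors are always $\lesssim n$, $nKw^2$ and $n$, respectively. The exceptional event therefore does not change the orders in (2). Support recovery is part of Lemma S1.

The recursion (1) needs $L$ evaluations of explicit formulas on matrices of size $L+1$. Each scalar or Neumann expansion terminates at degree $L$. The only step that is not polynomial is the search over $\mathcal X$, which is not used when $qD\ge C_1$. ∎

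**Proof of Corollary 1.** Take $p=\max(4,4\ell)$. A random variable exceeds $2e$ times its $L^p$ norm with probability at most $(nKm)^{-4}/16$. Apply this to the errors in (S11), to each $\|\hat\Pi_k-\Pi_k\|_F$, to the Frobenius norm in braces in (S13), and to $\epsilon_2$ and $\epsilon_3$. There are at most $5nK$ variables.

Off the exceptional events, $\omega_i\lesssim Kq\sqrt{\ell/D}$, so $\delta=0$ by (S12) when $C_0$ is large. Hence $\epsilon_1,\epsilon_2\lesssim\sqrt{\ell/(KqD)}$ and $\epsilon_3\lesssim1$. Now use (S14) and Lemma S1. ∎

### S5 Proof of Theorem 2

Fix $(a,W,U)\in\Omega(B)$. For two points of $\Omega(3B)$, the Kullback–Leibler divergence is
$$
\lesssim m\rho\sum_k\|\Lambda^{(k)}-\Lambda'^{(k)}\|_F^2, \tag{S15}
$$
because $\psi'\le3B\rho$ between the two sets of log odds.

*(i)* We use Assouad's lemma (van der Vaart, 1998, Lemma 24.3). Suppose a family is indexed by $\{0,1\}^s$, squared distances are at least $\epsilon^2$ times Hamming distances, and neighbors have divergence at most $1/2$. Then the minimax risk in squared distance is at least $s\epsilon^2/16$.

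We use three families, each varying one parameter and keeping the support fixed. The divergences follow from (S15). Below, $c_B$ is a small negative power of $B$.

| Perturbation | Number of coordinates | Neighbor divergence | Choice of $\phi^2$ |
|---|---|---|---|
| Add $\phi$ to $a_i$ | $n$ | $\lesssim nKm\rho\,\phi^2$ | $c_B/(nKm\rho)$ |
| Multiply a nonzero $W_{ik}$ by $1+\phi$ | $\ge NK/B$ | $\lesssim D\phi^2$ | $c_B/D$ |
| Turn $u_i$, $i\notin T$, through angle $\phi$ | $\ge n/2$ | $\lesssim KqD\phi^2$ | $c_B/(KqD)$ |

Here $T$ is a set of at most $n/2$ nodes with $U^\top I_TU\succeq(n/C)I$. It exists for $n\ge C$. Indeed, $U^\top U\succeq(n/B^2)I$, and a random set with inclusion probability $1/4$ has $\mathbb E\|U^\top I_TU-U^\top U/4\|_F^2\le n$.

Since $D\ge1$ and $Kq\ge1/B$, we have $\phi^2\le Bc_B$ in each family. The changes in $\Lambda_{ij}^{(k)}$, $x_{ik}/w$, $\Sigma_k/N$ and $\Pi_k$ are $\lesssim\phi$. The change in $M$ has operator norm $\lesssim Kq\phi$. So all three families lie in $\Omega(3B)$.

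The first two families have $\epsilon^2=\phi^2$ and $\epsilon^2\gtrsim w^2\phi^2$. Two members $U',U''$ of the third agree on $T$. For orthogonal $R$, this gives $\sqrt n\|I-R\|_F\lesssim\|U'-U''R\|_F$. Hence $\|U'-U''\|_F\lesssim\operatorname{dist}(U',U'')$, and $\epsilon^2\gtrsim\phi^2$. Assouad's lemma gives the three rates.

*(ii)* Change one zero entry of $W$ to $w/B$. By (A3), there are at least $nK/B$ ways to do so, and they give distinct supports.

Each alternative lies in $\Omega(3B)$. The log odds move by at most one, so $\psi$ and $\psi'$ change by a factor of at most $e$. The counts in (A2)–(A4) change by at most one. The matrices $\Sigma_k$ and $M$ can only increase, the latter because
$$
x^\top(I_{S_k}-\Pi_k)x=\min_v\sum_{i\in S_k}(x_i-u_i^\top v)^2 .
$$
By (S15), each alternative has divergence $\lesssim D$ from the original parameter. Fano's inequality bounds the largest error probability below by $1-(CD+\log2)/\log(nK/B)$. This is at least $1/2$ under the stated conditions. ∎

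## References

- Agterberg, J., Lubberts, Z. and Arroyo, J. (2025). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. *J. Amer. Statist. Assoc.*
- Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
- He, Y., Sun, J., Tian, Y., Ying, Z. and Feng, Y. (2025). Semiparametric modeling and analysis for longitudinal network data. arXiv:2308.12227.
- Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
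- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Liu, Z., Xu, G. and Zhang, H. (2026). Unfolding and fusion: debiased inference for generalized multilayer latent space models. arXiv:2602.19129.
- Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.* 21.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
- Tian, Y., Sun, J. and He, Y. (2026). Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
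- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Xie, F. and Huang, H.-H. (2026). Subspace inference for multilayer latent space networks: intrinsic geometry and one-step estimator. arXiv:2611.26985.
- Zhang, M., Cai, B., Li, D., Niu, X. and Zhang, J. (2024). A preferential latent space model for text networks. arXiv:2405.15038.
- Zhang, Z. and Zha, H. (2004). Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM J. Sci. Comput.* 26.
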